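\documentclass[onecolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Robust High-Rank Matrix Completion\\ from $O(r)$ Entries per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a $d\times N$ matrix whose columns lie on $K$ unknown subspaces of dimension $r$. The matrix may have full rank. About $m$ random entries of each column are observed, and an adversary overwrites a small constant fraction of them in every column, subject to the same fractional budget in each row of each cluster. For random subspaces with Gaussian coefficients and $r\geq\mathrm{polylog}(N)$, we give a polynomial-time algorithm that labels every column correctly and recovers the matrix to any precision. It needs $m\geq Cr$ and $N\geq d^{C(1+\log K/\log m)}$. Hence, for every fixed $\delta>0$, it suffices to have $O(r+K^{\delta})$ entries per column and polynomially many columns. When $K\leq\mathrm{poly}(r)$, the number of entries per column is optimal up to a constant factor. Earlier guarantees with nearly $r$ entries per column needed superpolynomially many columns or came without an efficient algorithm, and they allowed no corruption. The result extends to fixed, incoherent and well-spread subspaces whose affinity is any constant below its maximum.
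\end{abstract}

\section{Introduction}
A union of low-dimensional subspaces is a standard model for data drawn from several populations, such as trajectories of moving objects or ratings by different kinds of users. Such data are often incomplete, and some of the recorded values are wrong. Suppose that the columns of a $d\times N$ matrix lie on $K$ subspaces of dimension $r$. Once $Kr\geq d$, the matrix typically has full rank, and low-rank completion does not apply. Yet each column has only $r$ degrees of freedom. \emph{High-rank matrix completion} \cite{ebn}, also called subspace clustering with missing data, is the problem of recovering the matrix from roughly $r$ entries per column.

It is known that this many entries determine the matrix when polynomially many columns are available \cite{pn}. Finding an efficient algorithm in this regime has been a long-standing question. The existing approaches meet three obstacles.
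\begin{itemize}
\item Lack of overlap: with $m\ll\sqrt d$ entries per column, two typical columns have no observed coordinate in common. The nearest-neighbor method of \cite{ebn} needs superpolynomially many columns to find pairs that it can compare.
\item Dependence on $K$: low-rank completion needs about $\min\{Kr,d\}$ entries per column, and a tensor lift of degree $s$ needs about $K^{1/s}r$ \cite{ongie17,ongie21}.
\item Corruption: when every column contains errors, no column can be treated as an inlier. Even for one subspace, the standard guarantees allow only an $O(1/r)$ fraction of adversarial errors per row and column \cite{hkz,cgj}.
\end{itemize}

We overcome the three obstacles together, provided that $r$ is at least polylogarithmic. For example, take $K=d^{10}$ random subspaces of dimension $r=d^{0.01}$. Our algorithm recovers the matrix in $\mathrm{poly}(d)$ time from $\mathrm{poly}(d)$ columns with $O(r)$ observed entries each, of which a constant fraction are adversarial.

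The algorithm never compares two columns. It trims the largest entries of each column and evaluates a quadratic form, which we call a template, on what remains. A spectral constraint on the template limits the effect of corruption on each column separately. We therefore need high moments only of the \emph{clean} data, and only in the analysis. These moments show that a template which scores well on many columns must resemble one of the subspaces. After the columns are grouped, a second trimming procedure completes each group.

\subsection{Related Work}
Eriksson, Balzano and Nowak \cite{ebn} complete a high-rank matrix from $O(r\log^2d)$ entries per column, using a superpolynomial number of columns. Pimentel-Alarc\'on and Nowak \cite{pn} prove identifiability from $O(\max\{r,\log d\})$ entries per column and $O(rd)$ columns per subspace, without an efficient algorithm. Ongie et al.\ \cite{ongie17,ongie21} reduce the problem to rank minimization for a lifted matrix. These results assume that the observed entries are correct. Efficient methods based on thresholding \cite{hb} or sparse self-representation \cite{tv,cjw} have guarantees when at least a constant fraction of the entries is observed. Our data model is the semi-random model of \cite{sc} with Gaussian coefficients.

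Without corruption, low-order moments can be estimated from incomplete columns. Algebraic methods for mixtures and unions of subspaces \cite{ghk,bhkx,cgkms} then offer another possible route. Their guarantees require inverse-polynomial accuracy, which a constant fraction of adversarial entries destroys. Sum-of-squares algorithms for mixtures \cite{hl,kss} and for list-decodable subspace recovery \cite{bk,ry} treat fully observed samples, of which some are outliers. Our clustering program follows the method of these papers, and its rounding by conditioning on one sample follows \cite{kkk}.

Trimmed inner products were introduced for sparse regression by Chen, Caramanis and Mannor \cite{ccm}, whose exchange argument we use in Lemma~\ref{lem:trim}. Qu and Xu \cite{qx} apply them to fully observed subspace clustering with irrelevant features. The row-and-column trimming rule in our completion step is due to Yi et al.\ \cite{ypcc}. Bounding sparse singular values by fourth moments goes back to \cite{bbhksz}; see \cite{dhpt} for sharper certificates. Sum-of-squares forms of hypercontractivity appear in \cite{bbhksz,kotz}, and we prove the version we need.

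\subsection{Contributions}
\begin{itemize}
\item We give a semidefinite program that labels all but $Kd^2$ of the $N$ columns correctly when a constant fraction of the observed entries of every column is adversarial (Theorem~\ref{thm:cluster}).
\item We give a trimmed iteration that removes the remaining labeling errors and converges linearly to the matrix (Theorem~\ref{thm:complete}).
\item For random subspaces, $O(r+K^\delta)$ entries per column and polynomially many columns suffice (Corollary~\ref{cor:random}). To our knowledge, no polynomial bound on both time and columns was previously stated at this sampling level, even without corruption. Corollary~\ref{cor:fixed} covers fixed subspaces.
\end{itemize}

\section{Robust High-Rank Matrix Completion}
\subsection{Problem Setup}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $L=\log N$. Let $U_1,\dots,U_K\in\R^{d\times r}$ have orthonormal columns. Put $A_k=\sqrt d\,U_k$, and let $a_{ki}\in\R^r$ be its $i$th row. For $S\subseteq[d]$, the matrix $A_{k,S}$ consists of the rows indexed by $S$.

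\begin{mydef}[Incomplete Union of Subspaces]
Let $n=N/K$. Column $j$ has a fixed unknown label $z_j\in[K]$, and every cluster $\cC_k=\{j:z_j=k\}$ has between $n/2$ and $2n$ members. The columns of $X\in\R^{d\times N}$ are
\[
x_j=A_{z_j}g_j/\sqrt r,\qquad g_j\sim\mathcal N(0,I_r)\ \text{independently}.
\]
Independently of everything else, each entry is observed with probability $p=m/d$. We write $c_{ij}\in\{0,1\}$ for the indicator of observation, $c_j=(c_{ij})_{i\leq d}$, and $\Omega_j=\{i:c_{ij}=1\}$.
\end{mydef}

\begin{mydef}[Adversarial Entry Corruption]
An adversary who knows the subspaces, the labels, $X$ and the sampling pattern replaces some observed entries by arbitrary numbers. It may change at most $b=\lfloor\alpha m\rfloor$ entries of each column, and at most $b'=\lfloor\alpha pn\rfloor$ entries of each row within each cluster. The learner receives the resulting partial matrix $Y$.
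\end{mydef}

Some row budget is necessary for completion. Without it, the adversary could overwrite row $i$ throughout $\cC_k$, which would hide the sign of $a_{ki}$. Theorem~\ref{thm:cluster} uses only the column budget.

Our programs are stated with pseudo-expectations. A \emph{pseudo-expectation of degree $2t$} is a linear functional $\pE$ on polynomials of degree at most $2t$ with $\pE1=1$ and $\pE f^2\geq0$. It satisfies a polynomial matrix inequality $F\succeq0$ if $\pE[v^TFv]\geq0$ for every vector $v$ of polynomials with $2\deg v+\deg F\leq2t$. It satisfies $f=0$ if $\pE[fv]=0$ whenever $\deg f+\deg v\leq2t$. These are semidefinite constraints on the values of $\pE$ at monomials \cite{hela}. As is customary, we treat the resulting programs, all of which have explicitly bounded feasible sets, as solved exactly.

\subsection{The Trimmed Score and the Clustering Program}
First clip all observed values to $[-L,L]$. Then form $\hat y_j\in\R^d$ from column $j$ by setting to zero its unobserved entries and its $b$ largest observed entries in absolute value. Throughout, $Q$ denotes a symmetric $d\times d$ matrix with zero diagonal. The \emph{trimmed score} of column $j$ under the template $Q$ is
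\[
s_j(Q)=\hat y_j^TQ\hat y_j/m^2 .
\]
The ideal template $Q_k$ of cluster $k$ is $A_kA_k^T$ with its diagonal set to zero. Let $q=L\sqrt r$, and call $\{Q:Q_{ii'}^2\leq q^2\text{ for all }i,i'\}$ the \emph{cube}. We search over the convex set
\[
\cQ=\big\{Q\text{ in the cube}:\ \|Q\|_F\leq d\sqrt r,\ \ \|Q_{\Omega_j\times\Omega_j}\|\leq2m\text{ for all }j\in[N]\big\}.
\]

Fix a tolerance $\gamma>0$ and a parameter $\tau\geq1$. Let $t_0$ be the smallest power of two with $t_0\geq2\tau$. Given a set $J$ of columns, we look for a template that scores well on many of them. The relaxation has the following variables: a pseudo-expectation $\pE$ of degree $2t_0$ in the entries of $Q$ that satisfies the cube constraints, and linear functionals $\pE_j$, $j\in J$, on the same polynomials. With $\omega_j=\pE_j1$, the program is
\begin{equation}\label{eq:P1}
\begin{aligned}
\text{maximize }\sum_{j\in J}\omega_j\quad\text{subject to}\quad
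&0\leq\pE_jf^2\leq\pE f^2\quad\text{whenever }\deg f\leq t_0,\\
&\pE_jQ\in\omega_j\cQ,\qquad s_j(\pE_jQ)\geq(1-11\gamma)\omega_j .
\end{aligned}
\end{equation}
This is a semidefinite program of size $\mathrm{poly}(N,d^{t_0})$. Each $j$ with $\omega_j>0$ yields a \emph{candidate} $Q^j=\pE_jQ/\omega_j\in\cQ$.

\subsection{The Trimmed Iteration for Completion}
Let $J$ be a group of columns. Put $\nu=|J|$ and $\Delta=p\nu$, and let $\Omega$ be the set of observed positions in these columns. A subscript $\Omega$ keeps those entries and zeroes the others. We model column $j$ as $Bh_j$, with variables $B\in\R^{d\times r}$ and $h_j\in\R^r$. Write $X'=(Bh_j)_{j\in J}$ and $H_j=h_jh_j^T-I$. We impose $\|B\|_F^2\leq2d$ and, with sums over $j\in J$,
\begin{align}
&\textstyle\sum_jh_jh_j^T=\nu I,\label{eq:H0}\\
&\textstyle\sum_jc_{ij}h_jh_j^T\succeq\frac{\Delta}{2}I\quad\text{for all }i,\label{eq:H1}\\
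&\textstyle\sum_j\big[(c_j-p\mathbf 1)\otimes h_j\big]\big[(c_j-p\mathbf 1)\otimes h_j\big]^T\preceq2\Delta I,\label{eq:H2}\\
&\textstyle\sum_jc_{ij}\vect(H_j)\vect(H_j)^T\preceq3\Delta I\quad\text{for all }i.\label{eq:H3}
\end{align}
Constraint \eqref{eq:H2} prevents the coefficients from adapting to the sampling pattern. Constraint \eqref{eq:H3} prevents a row of $X'$ from concentrating on a few observed positions.

The procedure $\textsc{Complete}(J)$ starts from $X^0=0$, repeats the following two steps for $\ell=0,\dots,T-1$, and returns the last iterate.
\begin{enumerate}
\item Let $\cT$ be the set of positions in $\Omega$ at which $|Y-X^\ell|$ is both among the $2b$ largest values of its column and among the $2b'$ largest values of its row. Ties are broken arbitrarily. Let $Y^\ell$ equal $X^\ell$ on $\cT$ and $Y$ on $\Omega\setminus\cT$.
\item Minimize $\pE\|(X'-Y^\ell)_\Omega\|_F^2$ over pseudo-expectations of degree $10$ that satisfy the constraints above. Set $X^{\ell+1}=\pE X'$.
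\end{enumerate}

\begin{algorithm}[h]
\caption{Robust High-Rank Matrix Completion}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Y,r,K,m,\alpha,\gamma,\tau,T$
\STATE Clip and trim the columns, and set $J=[N]$.
\FOR{$k=1,\dots,K$}
\STATE Solve \eqref{eq:P1}. Choose a candidate $\hat Q$ that maximizes $|\{j\in J:s_j(\hat Q)\geq1-31\gamma\}|$.
\STATE Set $J_k=\{j\in J:s_j(\hat Q)\geq1-51\gamma\}$, and remove $J_k$ from $J$.
\ENDFOR
\STATE For each $k$, let $\tilde X_k=\textsc{Complete}(J_k)$, and let $\tilde Q_k$ be the off-diagonal part of $\frac r{|J_k|}\tilde X_k\tilde X_k^T$.
\STATE Give every column $j\in[N]$ the label $\hat z_j=\arg\max_ks_j(\tilde Q_k)$.
\STATE Run \textsc{Complete} on each class of $\hat z$. Output $\hat z$ and the assembled matrix $\hat X$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}
We bound the clustering error and then the completion error. The proofs follow the concluding remarks.

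\subsection{Preliminaries}
Fix constants $\mu\geq1$ and $\kappa\in(0,1]$, and set $\gamma=\kappa/1000$.

\begin{mydef}[Regular Subspaces]
The subspaces are $(\mu,\kappa)$-regular if, for all $k\neq l$ and $i\neq i'$,
\[
\|a_{ki}\|^2\leq\mu r,\qquad|\langle a_{ki},a_{ki'}\rangle|\leq L\sqrt r,\qquad\|U_k^TU_l\|_F^2\leq(1-\kappa)r .
\]
\end{mydef}
The first two conditions are a form of strong incoherence \cite{ct}. The third bounds the affinity \cite{sc}, and it allows the subspaces to intersect.

\begin{mydef}[Local Spread Condition]
The local spread condition holds if, for all $j\in[N]$, $k\in[K]$ and $S\subseteq\Omega_j$ with $|S|\leq3\alpha m$,
\begin{equation}\label{eq:local}
\|A_{k,\Omega_j}^TA_{k,\Omega_j}-mI\|\leq\gamma m,\qquad\|A_{k,S}\|\leq\gamma\sqrt m .
\end{equation}
\end{mydef}
We verify this condition in the two corollaries. Let $\rho=\max_{k\neq l}\|U_k^TU_l\|$ and $m_*=\min\{m,r/\rho^2\}$, with $m_*=m$ if $K=1$ or $\rho=0$. Our parameter assumptions are
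\begin{equation}\label{eq:par}
\frac{\mu r}{\gamma}\leq m\leq d,\qquad\alpha\leq\frac{\gamma^4}{200},\qquad r\geq L^{24},\qquad\tau\geq1+\frac{\log K}{\log m_*},\qquad N\geq d^{C_0\tau},
\end{equation}
where $C_0=C_0(\mu,\kappa)$ is a sufficiently large constant.

\subsection{Clustering Error Bound}
\begin{thm}\label{thm:cluster}
Let the subspaces be $(\mu,\kappa)$-regular, and assume \eqref{eq:par}. There is an event $\mathcal E$ of probability at least $1-N^{-1/2}$, determined by the vectors $g_j$ and $c_j$, with the following property. If $\mathcal E$ and the local spread condition hold, then for every corruption within the column budget, the groups $J_1,\dots,J_K$ coincide with the clusters, up to a permutation, outside a set of at most $Kd^2$ columns.
\end{thm}

\subsection{Completion Error Bound}
The next lemma says that the error of a feasible solution is visible on the observed positions, and that little of it lies on any sparse set of positions.

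\begin{lemma}\label{lem:curv}
In the setting of Theorem~\ref{thm:cluster}, suppose that $\mathcal E$ and the local spread condition hold. Let $|J\triangle\cC_k|\leq Kd^2$, $X^\circ=(A_kg_j/\sqrt r)_{j\in J}$ and $D=X'-X^\circ$. Then the constraints of $\textsc{Complete}(J)$ have a solution with $X'=X^\circ$. Moreover, every feasible pseudo-expectation of degree $10$ satisfies
\begin{equation}\label{eq:curv}
\pE\|D\|_F^2\leq\frac4p\,\pE\|D_\Omega\|_F^2,\qquad\pE\|D_W\|_F^2\leq8\gamma^2\,\pE\|D_\Omega\|_F^2
\end{equation}
for every $W\subseteq\Omega$ with at most $3b$ positions per column and $3b'$ per row.
\end{lemma}

\begin{thm}\label{thm:complete}
In the setting of Theorem~\ref{thm:cluster}, suppose that $\mathcal E$ and the local spread condition hold. Let $\varepsilon\in(0,1)$ and $T=\lceil\log_2(N/\varepsilon)\rceil$. For every corruption within both budgets, Algorithm~\ref{alg} labels all $N$ columns correctly up to a permutation, and
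\[
\|\hat X-X\|_F\leq\varepsilon .
\]
It solves $O(K\log(N/\varepsilon))$ semidefinite programs of size $N^{O(1)}$, where the exponent is absolute.
\end{thm}

\begin{col}[Random subspaces]\label{cor:random}
There are absolute constants $\alpha,C>0$ with the following property. Let the subspaces be independent and uniformly random, and suppose that
\[
Cr\leq m\leq d,\qquad r\geq\log^{24}N,\qquad N\geq d^{\,C(1+\log K/\log m)} .
\]
Run Algorithm~\ref{alg} with $\gamma=1/2000$ and $\tau=2+2\log K/\log m$. With probability at least $1-2N^{-1/2}$, the conclusions of Theorem~\ref{thm:complete} hold.
\end{col}

\begin{rem}
If $m\geq Cr+K^\delta$, then $d^{O(1+1/\delta)}$ columns suffice. The constants $\alpha$ and $C$ do not depend on $\delta$, $r$, $d$ or $K$. For $K\leq\mathrm{poly}(r)$ we may take $m=Cr$. This is optimal in order: a column with fewer than $r$ observed entries is undetermined even when its subspace is known.
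\end{rem}

\begin{col}[Fixed subspaces]\label{cor:fixed}
Let the subspaces be $(\mu,\kappa)$-regular. Suppose that for some $\beta>0$ we have $\|U_{k,S}\|\leq\gamma/2$ for all $k$ and all $|S|\leq\beta d$. There are $\alpha,C>0$, depending only on $\mu,\kappa,\beta$, such that if
\[
Cr\log N\leq m\leq d,\qquad r\geq\log^{24}N,\qquad\tau=1+\frac{\log K}{\log r},\qquad N\geq d^{C\tau},
\]
then the conclusions of Theorem~\ref{thm:complete} hold with probability at least $1-2N^{-1/2}$.
\end{col}

\begin{rem}
Some spread assumption is needed. If a subspace contains a sufficiently sparse vector, the adversary can add that vector to a column without being detected.
\end{rem}

\section{Concluding Remarks}
A union of $\mathrm{poly}(r)$ random subspaces can be clustered and completed in polynomial time from $O(r)$ entries per column, even when a constant fraction of those entries is adversarial. The result has three limits. It does not cover $r$ below a power of $\log N$. The number of columns, although polynomial, is far above the $O(Krd)$ that suffice for identifiability without corruption \cite{pn}. Finally, we do not know whether the exponent $\log K/\log m$ is necessary for efficient algorithms. We have not optimized any constants, and the algorithm is not intended to be practical.

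\section{Proof of Theorem 1}
Assumption \eqref{eq:par} gives $r\leq m_*\leq d$, hence $dK\leq d^\tau\leq N^{1/C_0}$, and also $2\leq t_0\leq4\tau\leq4L$. By enlarging $C_0$, we may assume that $L$, $r$ and $d$ exceed any given constant. In the same way, any fixed power of $dK$ is smaller than any fixed positive power of $N$.

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares and of constraint terms as in Section~2.1. It implies $\pE f\leq\pE g$. We use four elementary facts, in which $t$ is a power of two.
\begin{itemize}
\item[(F1)] If $f_1\preceq g_1$ and $f_2\preceq g_2$, and $f_1,g_2$ are sums of squares, then $f_1f_2\preceq g_1g_2$. Indeed, $g_1g_2-f_1f_2=(g_1-f_1)g_2+f_1(g_2-f_2)$.
\item[(F2)] For matrices of polynomials, $\|MM'\|_F^2\preceq\|M\|_F^2\|M'\|_F^2$, by Lagrange's identity.
\item[(F3)] The map $f\mapsto\pE f^{2t}$ is convex on linear forms, because its second derivative in direction $f'$ is $2t(2t-1)\pE(f^{t-1}f')^2$. Repeated use of Cauchy--Schwarz gives $(\pE f)^{2t}\leq\pE f^{2t}$.
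\item[(F4)] For linear forms, $\pm f_1\cdots f_{2t}\preceq\frac1{2t}\sum_sf_s^{2t}$, by repeated use of $\pm2uv\preceq u^2+v^2$. With (F1), this shows that under the cube constraints every monomial of degree $2t$ has pseudo-expectation at most $q^{2t}$ in absolute value.
\end{itemize}

Let $\bar x_j$ be the clean column $x_j$ with its unobserved entries set to zero. Define the linear forms
\[
\theta_k(Q)=\frac{\langle Q,Q_k\rangle}{rd^2},\qquad\xi_j(Q)=\frac{\bar x_j^TQ\bar x_j}{m^2}-\theta_{z_j}(Q).
\]
Thus $\theta_k(Q)$ is the mean clean score in cluster $k$, and $\xi_j(Q)$ is the deviation of column $j$ from its mean.

We have $\|A_kA_k^T\|_F^2=rd^2$ and $\sum_i\|a_{ki}\|^4\leq\mu r^2d\leq\gamma rd^2$. Removing two nonnegative diagonals can only decrease an inner product. Therefore, for $l\neq k$,
\begin{equation}\label{eq:ideal}
1-\gamma\leq\theta_k(Q_k)\leq1,\qquad\theta_k(Q_l)\leq1-\kappa .
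\end{equation}
In particular $\|Q_k+Q_l\|_F^2\leq(4-2\kappa)rd^2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:sep}
\theta_k(Q)+\theta_l(Q)\leq2-\kappa/2\qquad(Q\in\cQ,\ k\neq l).
\end{equation}
Under the local spread condition, $Q_k\in\cQ$. Indeed, its block on $\Omega_j$ is a difference of two positive semidefinite matrices, of norms at most $(1+\gamma)m$ and $\mu r$.

\subsection{Technical Lemmas}
The first lemma bounds the moments of the deviations. The second transfers this bound to the sample and defines $\mathcal E$. The third bounds the effect of corruption.

\begin{lemma}\label{lem:mom}
Let $t\leq4L$ be a power of two. Let $\pE$ be a fixed pseudo-expectation of degree $2t$ that satisfies the cube constraints. For one random column $x$ of cluster $k$, let $\xi^{(k)}$ be its deviation and $\chi^{(k)}$ the indicator of $\|x\|_\infty\leq L$. Then
\[
\sum_{k=1}^K\E\big[\chi^{(k)}\,\pE(\xi^{(k)})^{2t}\big]\leq(\gamma/4)^{2t}\big(r^{-t/2}+3Km_*^{-t/2}\big).
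\]
\end{lemma}
\begin{proof}
Write $x=A_kg/\sqrt r$ and $\chi=\chi^{(k)}$. Let $\zeta_i$ be the $i$th sampling indicator minus $p$, and let $M_k=U_k^TQU_k/(rd)$. Then $\xi^{(k)}=\xi_{\rm I}+\xi_{\rm II}+\xi_{\rm III}$, where
\[
\xi_{\rm I}=g^TM_kg-\tr M_k,\qquad
\xi_{\rm II}=\frac2{md}\sum_i\zeta_ix_i(Qx)_i,\qquad
\xi_{\rm III}=\frac1{m^2}\sum_{i\neq i'}\zeta_i\zeta_{i'}x_ix_{i'}Q_{ii'} .
\]

\emph{First term.} Let $g'$ be an independent copy of $g$. Then $g^TM_kg-g'^TM_kg'=2u^TM_kv$, where $u=(g+g')/\sqrt2$ and $v=(g-g')/\sqrt2$ are independent standard Gaussian vectors. By (F3) and Jensen's inequality,
\[
\E\,\pE\xi_{\rm I}^{2t}\leq2^{2t}\,\pE\,\E(u^TM_kv)^{2t}=2^{2t}(2t-1)!!\;\pE\,\E\|M_kv\|^{2t}.
\]
By Wick's formula, $\E\|M_kv\|^{2t}$ is a sum of $(2t-1)!!$ products $\prod_s\|M_k^{l_s}\|_F^2$ with $l_s\geq1$ and $\sum_sl_s=t$. Each product is $\preceq\|M_k\|_F^{2t}$, by (F1) and (F2). Hence $\E\,\pE\xi_{\rm I}^{2t}\leq(4t)^{2t}\pE\|M_k\|_F^{2t}$.

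Now let $P=\sum_k(U_kU_k^T)^{\otimes2t}$. Its norm equals that of the block Gram matrix with blocks $(U_k^TU_l)^{\otimes2t}$, so $\|P\|\leq1+K\rho^{2t}$. With $w=\vect(Q)^{\otimes t}$,
\[
\sum_k\|M_k\|_F^{2t}=\frac{w^TPw}{(rd)^{2t}}\preceq\frac{\|P\|\,\|Q\|_F^{2t}}{(rd)^{2t}}\preceq(1+K\rho^{2t})(q/r)^{2t}.
\]
Since $q/r=L/\sqrt r$ and $\rho^2/r\leq1/m_*$, we obtain
\begin{equation}\label{eq:I}
\sum_k\E\,\pE\xi_{\rm I}^{2t}\leq(4tL)^{2t}\big(r^{-t}+Km_*^{-t}\big).
\end{equation}

\emph{Second term.} For every integer $s\geq1$,
\begin{equation}\label{eq:count}
\sum_{i_1,\dots,i_{2s}}|\E\,\zeta_{i_1}\cdots\zeta_{i_{2s}}|\leq(2s)^{2s}m^s .
\end{equation}
To see this, group the tuples by their pattern of equalities. There are at most $(2s)^{2s}$ patterns. A pattern with a singleton block contributes zero. Every other pattern has at most $s$ blocks, and each block contributes a factor of at most $dp=m$.

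Let $Q_{i\cdot}$ be row $i$ of $Q$. Then $\|Q_{i\cdot}A_k\|^2/r\preceq d\|Q_{i\cdot}\|^2/r\preceq d^2L^2$. The Gaussian moment formula and (F1) give
\[
\E\big[\chi\,\pE(x_i(Qx)_i)^{2t}\big]\leq L^{2t}\,\pE\,\E(Qx)_i^{2t}\leq(2t)^t(dL^2)^{2t}.
\]
Expand $\xi_{\rm II}^{2t}$ and use the independence of $\zeta$ and $g$. By (F4), the same bound applies to the absolute value of the mean of each product of $2t$ forms $x_i(Qx)_i$. By \eqref{eq:count} with $s=t$,
\begin{equation}\label{eq:II}
\E[\chi\,\pE\xi_{\rm II}^{2t}]\leq\big(2(2t)^{3/2}L^2/\sqrt m\big)^{2t}.
\end{equation}

\emph{Third term.} Expand $\xi_{\rm III}^{2t}$. Bound each monomial in $Q$ by (F4) and each $|x_i|$ by $L$. Then \eqref{eq:count} with $s=2t$ gives
\begin{equation}\label{eq:III}
\E[\chi\,\pE\xi_{\rm III}^{2t}]\leq\big(16t^2L^2q/m\big)^{2t}\leq\big(16t^2L^3/\sqrt m\big)^{2t}.
\end{equation}

By convexity, $\pE(\xi^{(k)})^{2t}$ is at most $3^{2t}$ times the sum of the three moments. By \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III}, the sum in the lemma is at most $(48t^2L^3)^{2t}(r^{-t}+3Km_*^{-t})$. The claim follows from $48t^2L^3\leq768L^5\leq(\gamma/4)r^{1/4}$ and $r\leq m_*$.
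\end{proof}

Call column $j$ \emph{exceptional for $Q$} if $|\xi_j(Q)|>\gamma$.

\begin{lemma}\label{lem:event}
The event $\mathcal E$ that the following four statements hold has probability at least $1-N^{-1/2}$.
\begin{itemize}
\item[(E1)] For all $j$ and $k$, $\|g_j\|^2\leq(1+\gamma)r$ and $\|A_kg_j\|_\infty\leq L\sqrt r$.
\item[(E2)] No column is exceptional for any $Q_k$. Every $Q$ in the cube has at most $d^2$ exceptional columns.
\item[(E3)] Every pseudo-expectation of degree $2t_0$ that satisfies the cube constraints has $\sum_{j=1}^N\pE\xi_j^{2t_0}<n\gamma^{2t_0}/4$.
\item[(E4)] Let $\psi(g,c)$ be any monomial of degree at most four in $g$ and at most two in $c$. The average of $\psi(g_j,c_j)$ over each cluster is within $N^{-1/8}$ of its expectation.
\end{itemize}
\end{lemma}
\begin{proof}
By chi-squared and Gaussian tail bounds, (E1) fails with probability at most $Ne^{-\gamma^2r/8}+2NKd\,e^{-L^2/(2\mu)}\leq N^{-2}$.

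Let $\chi_j$ be the indicator of $\|x_j\|_\infty\leq L$. On (E1), every $\chi_j$ equals one. Write $\xi_j(Q)=\langle\Xi_j,Q\rangle$, with $\Xi_j$ symmetric and of zero diagonal. When $\chi_j=1$, the entries of $\Xi_j$ are at most $L^2/m^2+q/(rd^2)\leq1$ in absolute value.

For (E2), fix $Q$ in the cube. Apply Lemma~\ref{lem:mom} to evaluation at $Q$, with a power of two $t\in[L,2L]$. Markov's inequality gives
\[
\Pr\big[\chi_j=1,\ |\xi_j(Q)|>\gamma/2\big]\leq4Kr^{-L/2}\leq N^{-10}.
\]
A union bound proves the first part of (E2). Since the columns are independent, the displayed event occurs for at least $d^2$ columns with probability at most $N^{d^2}N^{-10d^2}$. Take a union bound over the matrices in the cube whose entries are multiples of $\gamma/(2d^2)$. There are at most $N^{d^2}$ of them. Rounding the entries of any $Q$ toward zero to this grid changes $\xi_j(Q)$ by at most $\gamma/2$ when $\chi_j=1$. Hence the probability that (E1) holds and (E2) fails is at most $N^{-2}$.

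For (E3), put $t=t_0$ and $\Theta=\sum_j\chi_j\Xi_j^{\otimes2t}$. By Hoeffding's inequality, all $d^{4t}\leq N$ entries of $\Theta-\E\Theta$ are at most $L\sqrt N$ in absolute value, except with probability $2Ne^{-L^2/2}\leq N^{-2}$. Since $t\geq2\tau$, we have $r^{-t/2}+3Km_*^{-t/2}\leq4/r\leq1$. On this event and (E1), Lemma~\ref{lem:mom} and (F4) give, for all $\pE$ simultaneously,
\[
\sum_j\pE\xi_j^{2t}=\langle\Theta,\pE Q^{\otimes2t}\rangle\leq2n(\gamma/4)^{2t}+(qd^2)^{2t}L\sqrt N\leq3n(\gamma/4)^{2t}.
\]
The last step uses $(4qd^2/\gamma)^{2t}LK\leq d^{8t+1+\tau}\leq d^{34\tau}\leq\sqrt N$. This proves (E3).

For (E4), there are at most $(d+1)^6$ monomials, each of variance at most $105$. By Chebyshev's inequality, the failure probability is at most $210K^2(d+1)^6N^{-3/4}\leq N^{-1/2}/2$.
\end{proof}

\begin{lemma}\label{lem:trim}
Assume (E1) and the local spread condition. For every $j$ and every $Q\in\cQ$,
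\[
|s_j(Q)-\theta_{z_j}(Q)-\xi_j(Q)|\leq9\gamma .
\]
In particular, $|s_j(Q)-\theta_{z_j}(Q)|\leq10\gamma$ unless $j$ is exceptional for $Q$.
\end{lemma}
\begin{proof}
By (E1), clipping changes no clean entry. Let $y$ be the clipped column, $S$ its set of corrupted positions, and $S_0$ its set of trimmed positions. Then $|S\setminus S_0|\leq|S_0\setminus S|$. Each surviving corrupted entry is no larger in absolute value than any trimmed clean entry. Hence $\|y_{S\setminus S_0}\|\leq\|(x_j)_{S_0\setminus S}\|$. Since $\hat y_j-\bar x_j=y_{S\setminus S_0}-(x_j)_{S\cup S_0}$ and $|S\cup S_0|\leq2b$, condition \eqref{eq:local} gives
\[
\|\hat y_j-\bar x_j\|\leq2\|(x_j)_{S\cup S_0}\|\leq2.1\gamma\sqrt m .
\]
Also $\|\bar x_j\|\leq(1+\gamma)\sqrt m$, so $\|\hat y_j+\bar x_j\|\leq2.1\sqrt m$. Both vectors are supported on $\Omega_j$, where $Q$ has norm at most $2m$. Therefore
\[
|\hat y_j^TQ\hat y_j-\bar x_j^TQ\bar x_j|=|(\hat y_j-\bar x_j)^TQ(\hat y_j+\bar x_j)|\leq9\gamma m^2 .\qedhere
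\]
\end{proof}

\subsection{Main Proof}
By \eqref{eq:ideal}, (E2) and Lemma~\ref{lem:trim}, every column satisfies
\begin{equation}\label{eq:truescore}
s_j(Q_{z_j})\geq1-11\gamma,\qquad s_j(Q_l)\leq1-\kappa+10\gamma\quad(l\neq z_j).
\end{equation}
Let $\cX_\ell$ be the set of columns that are exceptional for at least one of the first $\ell$ chosen templates. By (E2), $|\cX_\ell|\leq\ell d^2\leq Kd^2\leq n/8$. We prove by induction that, outside $\cX_\ell$, the groups $J_1,\dots,J_\ell$ coincide with $\ell$ distinct clusters. Suppose that this holds for some $\ell<K$. Then, outside $\cX_\ell$, the current set $J$ is the union of the remaining clusters.

\emph{A good candidate exists.} Take a remaining cluster $\cC_k$. Let $\pE$ be evaluation at $Q_k$. Let $\pE_j=\pE$ for $j\in J\cap\cC_k$, and $\pE_j=0$ for the other $j\in J$. By \eqref{eq:truescore}, this is feasible for \eqref{eq:P1}, and its value is at least $3n/8$.

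Now consider an optimal solution. Since $0\leq\omega_j\leq1$, it has $\sum_{j\in J\setminus\cX_\ell}\omega_j\geq n/4$. If $\omega_j>0$, then $\pE_j/\omega_j$ is a pseudo-expectation. By (F3), the first constraint of \eqref{eq:P1} and (E3),
\[
\sum_{j:\,\omega_j>0}\omega_j\,\xi_j(Q^j)^{2t_0}\leq\sum_{j\in J}\pE_j\xi_j^{2t_0}\leq\sum_{j\in J}\pE\xi_j^{2t_0}<\frac n4\gamma^{2t_0}.
\]
So some $j\in J\setminus\cX_\ell$ with $\omega_j>0$ is not exceptional for its own candidate $Q^j$. As $s_j(Q^j)\geq1-11\gamma$, Lemma~\ref{lem:trim} gives $\theta_{z_j}(Q^j)\geq1-21\gamma$. Every column of $\cC_{z_j}$ that is not exceptional for $Q^j$ therefore scores at least $1-31\gamma$. At least $n/2-(\ell+1)d^2\geq3n/8$ such columns lie in $J$.

\emph{The chosen candidate isolates one cluster.} By its choice, $\hat Q$ also gives a score of at least $1-31\gamma$ to at least $3n/8$ columns of $J$. One of them lies outside $\cX_{\ell+1}$. It belongs to a remaining cluster $\cC_k$, and Lemma~\ref{lem:trim} gives $\theta_k(\hat Q)\geq1-41\gamma$. By \eqref{eq:sep}, $\theta_l(\hat Q)\leq1-\kappa/2+41\gamma$ for all $l\neq k$.

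Outside $\cX_{\ell+1}$, the columns of $\cC_k$ thus score at least $1-51\gamma$. All other columns outside $\cX_{\ell+1}$ score at most $1-\kappa/2+51\gamma<1-51\gamma$. Hence $J_{\ell+1}$ coincides with $\cC_k$ outside $\cX_{\ell+1}$, which completes the induction.\qed

\section{Proof of Lemma 1}
Write $A=A_k$ and $a_i=a_{ki}$. Sums over $j$ range over $J$. Note that $\nu\geq n/3$.

\emph{Feasibility.} By (E1), the monomials in (E4) are at most $4r^2$ in absolute value on every column. Replacing $\cC_k$ by $J$ changes their averages by $O(r^2Kd^2/n)\leq N^{-1/8}$. So their averages over $J$ are within $2N^{-1/8}$ of their expectations. In particular, $\Sigma=\nu^{-1}\sum_jg_jg_j^T$ satisfies
\begin{equation}\label{eq:Sigma}
\|\Sigma-I\|\leq2rN^{-1/8}.
\end{equation}
Set $h_j=\Sigma^{-1/2}g_j$ and $B=A\Sigma^{1/2}/\sqrt r$. Then $X'=X^\circ$, constraint \eqref{eq:H0} holds, and $\|B\|_F^2=d\tr(\Sigma)/r\leq2d$. Also $\|h_j-g_j\|\leq d^{O(1)}N^{-1/8}$.

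Divide the left sides of \eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:H3} by $\nu$. By the preceding bounds, each is within $d^{O(1)}N^{-1/8}\leq p/2$, in operator norm, of the expectation of one summand with a standard Gaussian vector in place of $h_j$. The first two expectations are $pI$ and $p(1-p)I$. The third is at most $2pI$, because $\mathrm{Var}(g^TVg)\leq2\|V\|_F^2$ for every matrix $V$. So all the constraints hold.

\emph{Decomposition of the error.} From now on, $B$ and $h_j$ are variables. Put $u_j=g_j/\sqrt r$, and define the polynomials
\[
R=\frac1\nu\sum_ju_jh_j^T,\qquad f_j=u_j-Rh_j,\qquad E=B-AR,\qquad\Psi=\Delta\|E\|_F^2+m\sum_j\|f_j\|^2 .
\]
Let $E_i\in\R^r$ be row $i$ of $E$. Column $j$ of $D$ equals $Eh_j-Af_j$. Constraint \eqref{eq:H0} gives $\sum_jf_jh_j^T=0$. Since $A^TA=dI$, it follows that, modulo \eqref{eq:H0},
\begin{equation}\label{eq:full}
\|D\|_F^2=\nu\|E\|_F^2+d\sum_j\|f_j\|^2=\Psi/p .
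\end{equation}

\emph{The observed positions.} Let $v_j=\sum_i(c_{ij}-p)\langle E_i,h_j\rangle a_i\in\R^r$. Using $\sum_jf_jh_j^T=0$ to center the cross term, we get
\[
\|D_\Omega\|_F^2=\sum_{i,j}c_{ij}\langle E_i,h_j\rangle^2+\sum_j\|A_{\Omega_j}f_j\|^2-2\sum_j\langle v_j,f_j\rangle .
\]
By \eqref{eq:H1} and \eqref{eq:local}, the first two sums together are $\succeq\Psi/2$. Coordinate $l$ of $v_j$ is the inner product of $(c_j-p\mathbf1)\otimes h_j$ with the vector $(A_{il}E_i)_{i\leq d}$, which does not depend on $j$. Applying \eqref{eq:H2} for each $l\in[r]$ gives
\[
\sum_j\|v_j\|^2\preceq2\Delta\sum_i\|a_i\|^2\|E_i\|^2\preceq2\mu r\Delta\|E\|_F^2 .
\]
Since $m\geq32\mu r$, we have $2\sum_j\langle v_j,f_j\rangle\preceq\frac4m\sum_j\|v_j\|^2+\frac m4\sum_j\|f_j\|^2\preceq\Psi/4$. Therefore
\begin{equation}\label{eq:obs}
\|D_\Omega\|_F^2\succeq\Psi/4 .
\end{equation}

\emph{A sparse set of positions.} By \eqref{eq:local}, $\sum_{(i,j)\in W}\langle a_i,f_j\rangle^2\preceq\gamma^2m\sum_j\|f_j\|^2$. For the other part of $D$, let $W_i=\{j:(i,j)\in W\}$ and $\Gamma_i=\sum_{j\in W_i}H_j$. We have $|W_i|\leq3\alpha pn\leq9\alpha\Delta$. By \eqref{eq:H3},
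\[
\|\Gamma_i\|_F^2=\sum_{j\in W_i}\langle H_j,\Gamma_i\rangle\preceq\frac{3\Delta}2|W_i|+\frac1{6\Delta}\sum_jc_{ij}\langle H_j,\Gamma_i\rangle^2\preceq\frac{3\Delta}2|W_i|+\frac12\|\Gamma_i\|_F^2 .
\]
Thus $\|\Gamma_i\|_F^2\preceq27\alpha\Delta^2\leq\lambda^2$, where $\lambda=\gamma^2\Delta/2$. By (F1) and (F2),
\[
\sum_{j\in W_i}\langle E_i,h_j\rangle^2=|W_i|\,\|E_i\|^2+E_i^T\Gamma_iE_i\preceq\Big(|W_i|+\frac\lambda2\Big)\|E_i\|^2+\frac{\|\Gamma_iE_i\|^2}{2\lambda}\preceq\gamma^2\Delta\|E_i\|^2 .
\]
Summing over $i$ and using $(u-v)^2\preceq2u^2+2v^2$, we obtain
\begin{equation}\label{eq:sparse}
\|D_W\|_F^2\preceq2\gamma^2\Psi .
\end{equation}

The entries of $E$ have degree one, and those of $f_j$, $v_j$, $H_j$ and $\Gamma_i$ have degree two. The largest degree above is $10$, reached when the degree-$8$ derivation for $\|\Gamma_i\|_F^2$ is multiplied by $\|E_i\|^2$. Applying $\pE$ to \eqref{eq:full}, \eqref{eq:obs} and \eqref{eq:sparse} proves \eqref{eq:curv}.\qed

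\section{Proof of Theorem 2}
\emph{Convergence on one group.} Let $J$ and $X^\circ$ be as in Lemma~\ref{lem:curv}. On $\Omega$, write the clipped data as $Y=X^\circ+S+Z$. Here $S$ is the corruption in the columns of $J\cap\cC_k$, and $Z$ is supported on the columns of $J\setminus\cC_k$. The matrix $S$ has at most $b$ nonzero entries per column and $b'$ per row. By (E1), $\|Z\|_F\leq2L\sqrt{Kd^3}$. If $J=\cC_k$, then $Z=0$.

Fix an iteration $\ell$. Let $e=(X^\circ+Z-X^\ell)_\Omega$, so that the residual is $e+S$. Put $W=\cT\cup\operatorname{supp}S$, which has at most $3b$ positions per column and $3b'$ per row. On $\Omega$ we have $Y^\ell=X^\circ+Z+S'$, where
\[
S'=-e_W+(e+S)_{\operatorname{supp}S\setminus\cT}.
\]
Consider a corrupted position whose residual is not among the $2b$ largest of its column. That column has at least $b$ positions outside $\operatorname{supp}S$ with residuals at least as large, and at those positions the residual equals $e$. There are at most $b$ corrupted positions in the column. Summing over columns, the squared residuals at all such corrupted positions total at most $\|e\|_F^2$. The same argument applies to rows. Every position of $\operatorname{supp}S\setminus\cT$ is of one of these two kinds, so
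\[
\|S'\|_F\leq(1+\sqrt2)\|e\|_F\leq3\|e\|_F .
\]

Let $\pE$ be the minimizer in iteration $\ell$, and define $\sigma_{\ell+1}^2=\pE\|D_\Omega\|_F^2$. Put $\sigma_0=\|X^\circ_\Omega\|_F\leq L\sqrt{dN}$. By Cauchy--Schwarz, $\|(X^\ell-X^\circ)_\Omega\|_F\leq\sigma_\ell$ for every $\ell$, and hence $\|e\|_F\leq\sigma_\ell+\|Z\|_F$.

Because $X^\circ$ is feasible, $\pE\|D_\Omega-S'-Z\|_F^2\leq\|S'+Z\|_F^2$. Expand this inequality. Since $S'$ is supported on $W$, the second bound in \eqref{eq:curv} gives
\[
\sigma_{\ell+1}^2\leq2\langle\pE D_W,S'\rangle+2\langle\pE D_\Omega,Z\rangle\leq\big(6\gamma\|S'\|_F+2\|Z\|_F\big)\sigma_{\ell+1}.
\]
It follows that $\sigma_{\ell+1}\leq\sigma_\ell/2+3\|Z\|_F$, and so $\sigma_T\leq2^{-T}\sigma_0+6\|Z\|_F$. The first bound in \eqref{eq:curv} and $1/p\leq d$ now give
\begin{equation}\label{eq:conv}
\|\textsc{Complete}(J)-X^\circ\|_F\leq2\sqrt d\,\big(2^{-T}L\sqrt{dN}+6\|Z\|_F\big).
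\end{equation}

\emph{Exact labels.} By Theorem~\ref{thm:cluster}, after renumbering, \eqref{eq:conv} applies to each $J=J_k$. It gives $\|\tilde X_k-X^\circ\|_F\leq(dK)^{O(1)}$. Since $\|X^\circ\|_F\leq L\sqrt{d\nu}$ and $\nu\geq N/(3K)$,
\[
\frac r\nu\big\|\tilde X_k\tilde X_k^T-X^\circ(X^\circ)^T\big\|_F\leq(dK)^{O(1)}N^{-1/2}.
\]
Moreover $\frac r\nu X^\circ(X^\circ)^T=A_k\Sigma A_k^T$. By \eqref{eq:Sigma}, every entry of $\tilde Q_k-Q_k$ is at most $(dK)^{O(1)}N^{-1/8}\leq\gamma/d^2$ in absolute value. The entries of $\hat y_j$ are at most $L\leq m$ in absolute value, so $|s_j(\tilde Q_k)-s_j(Q_k)|\leq\gamma$ for all $j$ and $k$. By \eqref{eq:truescore}, the correct label scores at least $1-12\gamma$, and every other label scores at most $1-\kappa+11\gamma$. Hence $\hat z_j=z_j$ for every $j$.

\emph{Completion.} In the last line of Algorithm~\ref{alg}, we have $J=\cC_k$ and $Z=0$, and $X^\circ$ is the true block of $X$. By \eqref{eq:conv},
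\[
\|\hat X-X\|_F\leq2^{1-T}Ld\sqrt{KN}\leq2^{-T}N\leq\varepsilon .
\]
The algorithm solves $K$ programs of the form \eqref{eq:P1} and $2KT$ programs of degree $10$. All have size $N^{O(1)}$, because $d^{t_0}\leq N$.\qed

\section{Proof of Corollary 1}
Take $\mu=2$ and $\kappa=1/2$. We show that regularity, the bound $\rho\leq4\sqrt{r/d}$ and the local spread condition all hold, except with probability $1/N$. Below, $c>0$ denotes absolute constants. We use two standard facts \cite{ver10,ver18}.
\begin{itemize}
\item For an $a\times r$ standard Gaussian matrix $G$, with probability at least $1-2e^{-u^2/2}$, all unit vectors $v$ satisfy $\big|\|Gv\|-\sqrt a\big|\leq\sqrt r+u$.
\item For a fixed unit vector $v$ and $0<u\leq1$, we have $\big|\frac dr\|U_k^Tv\|^2-1\big|\leq u$ with probability at least $1-2e^{-cu^2r}$.
\end{itemize}

Apply the second fact with $u=L/\sqrt r$ to the standard basis vectors $e_i$ and to $(e_i\pm e_{i'})/\sqrt2$. This gives $\|a_{ki}\|^2\leq2r$ and, by polarization, $|\langle a_{ki},a_{ki'}\rangle|\leq L\sqrt r$. The failure probability is $O(Kd^2e^{-cL^2})$.

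Realize $A_k=G_k(G_k^TG_k/d)^{-1/2}$, with independent standard Gaussian matrices $G_k\in\R^{d\times r}$. Fix $j$ and $k$, and recall that $d\geq m\geq Cr$. By the Chernoff bound and the first fact, except with probability $O(e^{-cm})$,
\[
|\Omega_j|\leq2m,\qquad\|G_k^TG_k-dI\|\leq\gamma d/3,\qquad\|G_{k,\Omega_j}^TG_{k,\Omega_j}-mI\|\leq\gamma m/3 .
\]
These bounds imply the first part of \eqref{eq:local}.

For a fixed $S\subseteq\Omega_j$ with $|S|\leq3\alpha m$, the first fact gives
\[
\|G_{k,S}\|\leq\sqrt{3\alpha m}+\sqrt r+\gamma\sqrt m/4\leq\gamma\sqrt m/2,
\]
except with probability $2e^{-\gamma^2m/32}$. For small enough $\alpha$, the number of such sets is at most $(2e/(3\alpha))^{3\alpha m}\leq e^{\gamma^2m/64}$. Since $\|A_{k,S}\|\leq2\|G_{k,S}\|$, the second part of \eqref{eq:local} follows.

For $l\neq k$, the matrix $U_l^TG_k$ is an $r\times r$ standard Gaussian matrix. Its norm is at most $3\sqrt r$, except with probability $2e^{-r/2}$. Hence $\rho\leq4\sqrt{r/d}$, and $\|U_k^TU_l\|_F^2\leq r\rho^2\leq r/2$.

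As $m\geq r\geq L^{24}$, the union of all these failure events has probability at most $1/N$. Finally, $m_*\geq m/16\geq\sqrt m$, so \eqref{eq:par} holds with the stated $\tau$ when $C$ is large. Apply Theorems~\ref{thm:cluster} and~\ref{thm:complete} conditionally on the subspaces.\qed

\section{Proof of Corollary 2}
Since $m_*\geq r$, assumption \eqref{eq:par} holds for large $C$ and small $\alpha$. It remains to verify \eqref{eq:local}. Fix $j$ and $k$, and write $a_i=a_{ki}$.

The matrix Bernstein inequality \cite{tropp} concerns a sum of independent, centered, symmetric $r\times r$ matrices of norm at most $M$, whose second moments sum to a matrix of norm at most $V$. It states that the norm of the sum exceeds $u$ with probability at most $2r\exp(-u^2/(2V+2Mu/3))$. With $M=\mu r$ and $V=\mu rm$, it applies to both
\[
\sum_i(c_{ij}-p)a_ia_i^T\qquad\text{and}\qquad\Phi=\sum_i\epsilon_ic_{ij}a_ia_i^T,
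\]
where the $\epsilon_i$ are independent uniform signs. For $m\geq CrL$, the first sum gives the first part of \eqref{eq:local}, except with probability $N^{-5}$.

Let $\varphi(u)=\max\{u-1/\beta,0\}$. For a unit vector $v$, we have $\sum_i\langle a_i,v\rangle^2=d$, so at most $\beta d$ terms exceed $1/\beta$. The spread assumption then gives $\sum_i\varphi(\langle a_i,v\rangle^2)\leq\gamma^2d/4$. Define
\[
\Upsilon=\sup_{\|v\|=1}\Big|\sum_i(c_{ij}-p)\varphi(\langle a_i,v\rangle^2)\Big| .
\]
The function $\varphi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give $(\E\Upsilon^s)^{1/s}\leq4(\E\|\Phi\|^s)^{1/s}$ for all $s\geq1$. For $s=5L$, integrating the Bernstein tail bounds the right side by $O(\sqrt{\mu rmL}+\mu rL)$. By Markov's inequality, $\Upsilon\leq\gamma^2m/4$ except with probability $N^{-5}$, provided that $C$ is large.

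On this event, every unit vector $v$ and every $S\subseteq\Omega_j$ with $|S|\leq3\alpha m$ satisfy
\[
\sum_{i\in S}\langle a_i,v\rangle^2\leq\frac{|S|}\beta+\sum_ic_{ij}\varphi(\langle a_i,v\rangle^2)\leq\frac{3\alpha m}\beta+\frac{\gamma^2m}2\leq\gamma^2m,
\]
provided that $\alpha\leq\beta\gamma^2/6$. A union bound over the $NK$ pairs $(j,k)$ completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{bhkx} M. Bafna, J.-T. Hsieh, P. Kothari and J. Xu. Polynomial-time power-sum decomposition of polynomials. FOCS, 2022.
\bibitem{bk} A. Bakshi and P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA, 2021.
\bibitem{bbhksz} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
\bibitem{ct} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inform. Theory, 2010.
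\bibitem{cgkms} P. Chandra, A. Garg, N. Kayal, K. Mittal and T. Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. ITCS, 2024.
\bibitem{cjw} Z. Charles, A. Jalali and R. Willett. Sparse subspace clustering with missing and corrupted data. IEEE Data Science Workshop, 2018.
\bibitem{ccm} Y. Chen, C. Caramanis and S. Mannor. Robust sparse regression under adversarial corruption. ICML, 2013.
\bibitem{cgj} Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly optimal robust matrix completion. ICML, 2017.
\bibitem{dhpt} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203, 2024.
\bibitem{ebn} B. Eriksson, L. Balzano and R. Nowak. High-rank matrix completion. AISTATS, 2012.
\bibitem{ghk} R. Ge, Q. Huang and S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC, 2015.
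\bibitem{hb} R. Heckel and H. B\"olcskei. Robust subspace clustering via thresholding. IEEE Trans. Inform. Theory, 2015.
\bibitem{hela} D. Henrion and J.-B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. IEEE Trans. Automat. Control, 2006.
\bibitem{hl} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
\bibitem{hkz} D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. IEEE Trans. Inform. Theory, 2011.
\bibitem{kkk} S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.
\bibitem{kotz} M. Kauers, R. O'Donnell, L.-Y. Tan and Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl--R\"odl graph. SODA, 2014.
\bibitem{kss} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
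\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{ongie21} G. Ongie, D. Pimentel-Alarc\'on, L. Balzano, R. Willett and R. Nowak. Tensor methods for nonlinear matrix completion. SIAM J. Math. Data Sci., 2021.
\bibitem{ongie17} G. Ongie, R. Willett, R. Nowak and L. Balzano. Algebraic variety models for high-rank matrix completion. ICML, 2017.
\bibitem{pn} D. Pimentel-Alarc\'on and R. Nowak. The information-theoretic requirements of subspace clustering with missing data. ICML, 2016.
\bibitem{qx} C. Qu and H. Xu. Subspace clustering with irrelevant features via robust Dantzig selector. NIPS, 2015.
\bibitem{ry} P. Raghavendra and M. Yau. List decodable subspace recovery. COLT, 2020.
\bibitem{sc} M. Soltanolkotabi and E. Cand\`es. A geometric analysis of subspace clustering with outliers. Ann. Statist., 2012.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
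\bibitem{tv} M. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. ICML, 2018.
\bibitem{ver10} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem{ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ypcc} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. NIPS, 2016.
\end{thebibliography}
\end{document}
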